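# Bant Revisited: A Short Convergence Proof via Average Scores and a Completed Square

Claude

*Autonomous unpublished manuscript*

## Abstract

`Bant`, due to Molodtsov et al. (2025), protects distributed training against a Byzantine majority by weighting each gradient according to how much it lowers a trial loss. We give a short, self-contained proof of its convergence theorem. The Cauchy–Schwarz inequality replaces the sorting and redistribution of weights. One completed square replaces the separate estimates of inner products and second moments, and also proves the theorem for `AutoBant`. The assumptions and the ranges of stepsize and heterogeneity are unchanged, and the optimization and noise constants improve. We also correct a slip in the original constants.

## 1 Introduction

When a model is trained on many devices, some of them may send arbitrary messages. One such Byzantine device is enough to defeat gradient averaging (Blanchard et al. 2017). Molodtsov et al. (2025) showed that a small sample held by the server restores convergence, up to an error floor, even if the attackers are in the majority.

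This paper derives their theorem from two facts. A `Bant` step gains at least a fixed fraction of the *average* gain offered by the workers. An honest worker offers a positive expected gain whenever the true gradient is above the error floor.

**Setup.** There are $n$ workers, and the problem is

$$
\min_{x\in\mathbb R^d}\Big[f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big],\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}f_i(x,\xi).
$$

At iteration $t$, worker $i$ receives $x^t$ and returns a vector $g_i^t$. The set $\mathcal G(t)$ of honest workers is unknown and may change with $t$. It always has at least $G\ge1$ elements.

## 2 Related work

**Trial functions and trust scores.** Server-side data are used to assess updates in Zeno (Xie, Koyejo, and Gupta 2019) and FLTrust (Cao et al. 2021). The theorem studied here, and the use of the trial loss as its potential, are due to Molodtsov et al. (2025). After Jensen's inequality, their proof *sorts the workers, exchanges honest and Byzantine weights, and equalizes the honest weights*. It then combines an inner-product lemma with *a three-term splitting of the second moment*. The latter calculation is repeated for `AutoBant`. We keep the potential and Jensen's inequality, and replace the other steps.

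**Related weighting rules.** Tupitsa et al. (2024) optimize weights over the simplex and compare the result with the average over good workers. That comparison underlies both the original analysis of `AutoBant` and ours. Shestakov, Aletov, and Beznosikov (2026) analyze `Grad-BANT`, which applies the `Bant` weight update to different scores, and obtain the same factor $n/(\beta G)$. Their main theorem assumes *exact local gradients and a fixed honest set whose average loss is $f$*, so it does not cover the theorem considered here. We have not examined its proof and claim no priority for the Cauchy–Schwarz step.

**Inexact gradients.** Absorbing the smoothness term through polarization is a familiar device for biased gradients (Ajalloeian and Stich 2020; Li et al. 2021). Gaucher, Dieuleveut, and Hendrikx (2026) apply inexact-gradient theory to robust aggregation. Our completed square adapts the device to *two inexact vectors*: both the step and the gradient of the potential differ from $\nabla f$.

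### Contributions

- **Aggregation without sorting.** One chain of inequalities bounds the progress of `Bant`, with no distinction between honest and Byzantine workers (Lemma B.1).
- **One descent estimate for both methods.** A single identity handles curvature, heterogeneity and trial error together (Lemma A.2).
- **Corrected constants.** We obtain the announced term $3\delta_1$, for which the original calculation gives $6(1+L\gamma)\delta_1$. Appendix D explains how this affects the normalization of the trial error.

## 3 Methodology

The server is an honest device with index $1$. It draws $N$ independent samples from $\mathcal D_1$ and stores the trial function

$$
\hat f(x)=\frac1N\sum_{j=1}^N f_1(x,\xi_j).
$$

Put $\Delta=\mathbb E[\hat f(x^0)-\inf\hat f]$, which we take to be finite. Let $\mathbb E_t$ denote expectation given the trial sample, the history up to $x^t$, and $\mathcal G(t)$. The assumptions are those of Molodtsov et al.

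**Assumption 3.1.** The gradient of $\hat f$ is $L$-Lipschitz.

**Assumption 3.2** (for `Bant` only)**.** The function $\hat f$ is convex.

**Assumption 3.3.** The honest messages are conditionally independent, with

$$
\mathbb E_t g_i^t=\nabla f_i(x^t),\qquad \mathbb E_t\|g_i^t-\nabla f_i(x^t)\|^2\le\sigma^2 .
$$

**Assumption 3.4.** For every honest $i$, including the server, and every $x$,

$$
\|\nabla f_i(x)-\nabla f(x)\|^2\le\delta_1+\delta_2\|\nabla f(x)\|^2 .
$$

**Assumption 3.5.** Byzantine messages are arbitrary and may depend on all honest computations.

To measure the trial error, let $\varepsilon$ be any number such that

$$
\mathbb E\|\nabla\hat f(x^t)-\nabla f_1(x^t)\|^2\le\varepsilon^2\qquad(0\le t<T).
$$

The theorems below hold with full expectations. They also hold with all expectations conditioned on the trial sample.

Molodtsov et al. express this error through an upper bound $\zeta(N)$, which they define only as $\widetilde{\mathcal O}(1/N)$. Their derivation of that rate uses a bounded domain and smooth sample losses. Lemma A.1 proves $\varepsilon^2=\widetilde{\mathcal O}(1/N)$ in the same setting. We fix the unspecified constant by setting

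$$
\zeta(N)=3\varepsilon^2 .
$$

## 4 Algorithms and Convergence Analysis

### 4.1 First method: `Bant`

Fix $\gamma>0$ and $\beta\in(0,1]$, and start from $x^0$ and $\omega_i^{-1}=1/n$. The server computes the scores

$$
\theta_i^t=\hat f(x^t)-\hat f(x^t-\gamma g_i^t),\qquad p_i^t=\max\{\theta_i^t,0\},
$$

and updates

$$
\omega_i^t=(1-\beta)\omega_i^{t-1}+\beta\frac{p_i^t}{\sum_jp_j^t},\qquad
x^{t+1}=x^t-\gamma\sum_{i=1}^n\mathbb I_{[\theta_i^t>0]}\,\omega_i^tg_i^t .
$$

If every $p_j^t$ is zero, the fraction is replaced by $1/n$. The weights are therefore always nonnegative and sum to one.

**Theorem 4.1.** *Let Assumptions 3.1–3.5 hold with $\delta_2\le\frac1{12}$, and let $\gamma\le\frac1{13L}$. Then `Bant` satisfies*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|^2
\le\frac52\cdot\frac{n\Delta}{\beta G\gamma T}+\frac54L\gamma\sigma^2+3\delta_1+6\varepsilon^2. \tag{1}
$$

*In particular,*

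$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|^2
\le\frac{4n\Delta}{\beta G\gamma T}+6L\gamma\sigma^2+3\delta_1+4\zeta(N). \tag{2}
$$

Inequality (2) is the main theorem of Molodtsov et al. The freedom of a constant factor in $\zeta(N)$ is necessary: with $\zeta(N)=\varepsilon^2$, inequality (2) can fail for a given trial sample (Proposition D.1).

**Corollary 4.2.** *In Theorem 4.1, take $\gamma=\min\{\frac1{13L},\gamma_*\}$ with $\gamma_*^2=\frac{2n\Delta}{3L\beta GT\sigma^2}$. Then*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|^2
=\mathcal O\left(\frac{Ln\Delta}{\beta GT}+\sigma\sqrt{\frac{Ln\Delta}{\beta GT}}+\delta_1+\zeta(N)\right).
$$

The proofs are in Appendix B.

### 4.2 Second method: `AutoBant`

Here $x^{t+1}=x^t-\gamma\sum_i\omega_i^tg_i^t$. The weights minimize the resulting value of $\hat f$ over the probability simplex, up to an additive error $\delta$.

**Theorem 4.3.** *Let Assumptions 3.1 and 3.3–3.5 hold with $\delta_2\le\frac1{12}$, and let $\gamma\le\frac1{13L}$. Then `AutoBant` satisfies*

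$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|^2
\le\frac{5\Delta}{2\gamma T}+\frac{5L\gamma\sigma^2}{4G}+3\delta_1+2\zeta(N)+\frac{5\delta}{2\gamma}.
$$

The original non-convex theorem takes $\delta=0$ and has the constants $4$ and $6$ in the first two terms, so it follows. The proof is in Appendix C.

# Appendix

## A General Inequalities and Lemmas

The first lemma gives the size of $\varepsilon$ and is not needed for (1). It is the standard discretization argument (Shalev-Shwartz et al. 2009; Mei, Bai, and Montanari 2016). We use Hoeffding's inequality (1963): the mean of $N$ independent variables in $[-M,M]$ deviates from its expectation by more than $h$ with probability at most $2e^{-Nh^2/(2M^2)}$.

**Lemma A.1.** *Suppose each $f_1(\cdot,\xi)$ is $L$-smooth, and $\nabla f_1(x,\xi)$ is unbiased with variance at most $\sigma^2$. Let $\mathcal X$ be the ball of radius $S$ around $x^0$. Then*

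$$
\mathbb E\sup_{x\in\mathcal X}\|\nabla\hat f(x)-\nabla f_1(x)\|^2
\le\frac3N\Big[\sigma^2+dL^2S^2\big(18+2\log(2dN^d)\big)\Big].
$$

*Proof.* The map $Z=\nabla\hat f-\nabla f_1$ is $2L$-Lipschitz, and $\mathbb E\|Z(x^0)\|^2\le\sigma^2/N$. Divide the cube of side $2S$ containing $\mathcal X$ into $N^d$ equal cubes. Choose a point $y\in\mathcal X$ in each cube that meets $\mathcal X$, and let $Y=\max_y\|Z(y)-Z(x^0)\|_\infty$. Then

$$
\sup_{\mathcal X}\|Z\|\le\|Z(x^0)\|+\sqrt d\,Y+4LS\sqrt d/N. \tag{3}
$$

Each coordinate of $Z(y)-Z(x^0)$ is a centered mean of $N$ independent variables in $[-LS,LS]$. Hoeffding's inequality and a union bound give

$$
\mathbb EY^2\le\int_0^\infty\min\big\{1,\,2dN^de^{-Nw/(2L^2S^2)}\big\}\,dw
=\frac{2L^2S^2}{N}\big(1+\log(2dN^d)\big).
$$

Square (3), apply $(a+b+c)^2\le3(a^2+b^2+c^2)$, and take expectations. ∎

For iterates in $\mathcal X$, we may thus take $\varepsilon^2=\widetilde{\mathcal O}(1/N)$. By Markov's inequality, the same rate holds for the realized trial sample at any fixed confidence level.

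The second lemma bounds the gain of an honest step. In it, $\hat f$ and $x$ are fixed.

**Lemma A.2.** *Let Assumptions 3.1 and 3.4 hold with $\delta_2\le\frac1{12}$, and let $\gamma\le\frac1{13L}$. Let $g$ be a random vector with variance at most $\tau^2$ whose mean is a convex combination of honest gradients $\nabla f_i(x)$. Put $z=\|\nabla\hat f(x)-\nabla f_1(x)\|$. Then*

$$
\mathbb E\big[\hat f(x)-\hat f(x-\gamma g)\big]\ge\frac{2\gamma}5\Big(\|\nabla f(x)\|^2-3\delta_1-6z^2-\frac54L\gamma\tau^2\Big).
$$

*Proof.* Write $a=\nabla f(x)$, $u=\nabla\hat f(x)$, $v=\mathbb Eg$ and $r=\sqrt{\delta_1+\|a\|^2/12}$. Assumption 3.4 and the triangle inequality give $\|v-a\|\le r$ and $\|u-a\|\le r+z$. By smoothness and $\mathbb E\|g\|^2\le\|v\|^2+\tau^2$,

$$
\begin{aligned}
\frac2\gamma\,\mathbb E\big[\hat f(x)-\hat f(x-\gamma g)\big]+L\gamma\tau^2
&\ge2\langle u,v\rangle-\tfrac1{13}\|v\|^2\\
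&=\|a\|^2-\|v-a\|^2-\tfrac{13}{12}\|u-a\|^2+\tfrac{13}{12}\big\|u-a+\tfrac{12}{13}v\big\|^2\\
&\ge\|a\|^2-r^2-\tfrac{13}{12}(r+z)^2\\
&\ge\|a\|^2-\tfrac{12}5r^2-\tfrac{24}5z^2\\
&=\tfrac45\big(\|a\|^2-3\delta_1-6z^2\big).
\end{aligned}
$$

The last inequality uses Cauchy–Schwarz in the form $(r+z)^2\le(\frac57+\frac5{24})(\frac75r^2+\frac{24}5z^2)$, together with $\frac57+\frac5{24}<\frac{12}{13}$. ∎

## B Proofs of Bant

The next lemma holds for arbitrary messages.

**Lemma B.1.** *If $\hat f$ is convex, every `Bant` step satisfies*

$$
\hat f(x^t)-\hat f(x^{t+1})\ge\frac\beta n\sum_{i=1}^np_i^t .
$$

*Proof.* The points $y_i=x^t-\gamma\mathbb I_{[\theta_i^t>0]}g_i^t$ satisfy $\hat f(y_i)=\hat f(x^t)-p_i^t$ and $x^{t+1}=\sum_i\omega_i^ty_i$. If all $p_i^t$ vanish, both sides of the claim are zero. Otherwise, Jensen's inequality, the weight update and Cauchy–Schwarz give

$$
\hat f(x^t)-\hat f(x^{t+1})\ \ge\ \sum_i\omega_i^tp_i^t\ \ge\ \beta\,\frac{\sum_i(p_i^t)^2}{\sum_ip_i^t}\ \ge\ \frac\beta n\sum_ip_i^t.\qquad∎
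$$

**Proof of Theorem 4.1.** All terms in Lemma B.1 are nonnegative, so we may keep only the first $G$ indices of $\mathcal G(t)$. For each of them, use $p_i^t\ge\theta_i^t$ and apply Lemma A.2 with $g=g_i^t$ and $\tau=\sigma$. Writing $z_t=\|\nabla\hat f(x^t)-\nabla f_1(x^t)\|$, we obtain

$$
\mathbb E_t\big[\hat f(x^t)-\hat f(x^{t+1})\big]\ge\frac{2\gamma\beta G}{5n}\Big(\|\nabla f(x^t)\|^2-3\delta_1-6z_t^2-\frac54L\gamma\sigma^2\Big).
$$

Take expectations and sum over $t<T$. The left side telescopes to at most $\Delta$, and $\mathbb Ez_t^2\le\varepsilon^2$. This gives (1). Since $6\varepsilon^2=2\zeta(N)$, inequality (2) follows. ∎

**Proof of Corollary 4.2.** Use $1/\gamma\le13L+1/\gamma_*$ in the first term of (1), and $\gamma\le\gamma_*$ in the second. ∎

## C Proofs of AutoBant

**Proof of Theorem 4.3.** Let $\bar g$ be the average of the honest messages at iteration $t$. Its conditional variance is at most $\sigma^2/G$. Uniform weights on $\mathcal G(t)$ are feasible, so $\hat f(x^{t+1})\le\hat f(x^t-\gamma\bar g)+\delta$. Lemma A.2 yields

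$$
\mathbb E_t\big[\hat f(x^t)-\hat f(x^{t+1})\big]+\delta\ge\frac{2\gamma}5\Big(\|\nabla f(x^t)\|^2-3\delta_1-6z_t^2-\frac{5L\gamma\sigma^2}{4G}\Big).
$$

Take expectations and telescope as before. ∎

## D On the Constants

This section is not used in the proofs above. It examines the stricter reading $\zeta(N)=\varepsilon^2$.

Under that reading, the last recursion in the original proof gives the error floor $6(1+L\gamma)\delta_1+4\varepsilon^2$, although the theorem displays $3\delta_1+4\varepsilon^2$. Our proof also improves the former. In Lemma A.2, replace the last inequality by $\frac{13}{12}(r+z)^2\le2r^2+3z^2$. The chain then ends with $\frac34(\|a\|^2-4\delta_1-4z^2)$, and the right side of (1) becomes

$$
\frac83\cdot\frac{n\Delta}{\beta G\gamma T}+\frac43L\gamma\sigma^2+4\delta_1+4\varepsilon^2 .
$$

Both $3\delta_1+6\varepsilon^2$ and $4\delta_1+4\varepsilon^2$ are therefore valid floors. The next example rules out $3\delta_1+4\varepsilon^2$.

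**Proposition D.1.** *There is an instance of the hypotheses of Theorem 4.1, with a fixed trial sample and $\|\nabla\hat f-\nabla f_1\|\equiv\varepsilon$, for which (2) fails if $\zeta(N)$ is replaced by $\varepsilon^2$.*

*Proof.* Take $d=2$, $n=2m$, $\beta=1$ and $\gamma=1/200$. Workers $1,\dots,m$ are honest. With $s=(x_1+x_2)/12$, set

$$
f=\tfrac12\|x\|^2,\qquad f_1=f-6s^2+x_1-4x_2,\qquad f_2=\dots=f_m=f-6s^2-4x_1+x_2 .
$$

Put $f_{m+i}=2f-f_i$, so that $f$ is the average loss. The server's sample loss is $f_1(x)+\xi x_2$, with $\xi$ uniform on $\{-2,2\}$. The other honest workers send exact gradients. Fix the trial sample $N=1$, $\xi_1=-2$.

Then $\sigma=\varepsilon=2$. The Hessian of $\hat f$ has eigenvalues $1$ and $5/6$, so $\hat f$ is strictly convex and $L=1$. Assumption 3.4 holds with $\delta_1=77/4$ and $\delta_2=1/12$, because

$$
\|\nabla f_i-\nabla f\|^2=(s-1)^2+(s+4)^2=\tfrac{77}4+6s^2-\big(2s-\tfrac32\big)^2\le\tfrac{77}4+\tfrac1{12}\|x\|^2 .
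$$

At $x^0=(5,7)$, the gradients $\nabla\hat f=(5,0)$ and $\nabla f_2=(0,7)$ are orthogonal. By strict convexity, workers $2,\dots,m$ have negative scores at $x^0$. The same then holds on a ball $U$ around $x^0$ that does not depend on $m$.

Let every Byzantine worker send $g_1^t/\sqrt m$. By convexity, each has score at least $\theta_1^t/\sqrt m$. The server's message is therefore either discarded or given weight at most $1/\sqrt m$. While $x^t\in U$,

$$
\|x^{t+1}-x^t\|\le2\gamma\|g_1^t\|/\sqrt m=\mathcal O(1/\sqrt m).
$$

For fixed $T$ and $m\to\infty$, the left side of (2) thus tends to $\|x^0\|^2=74$. The proposed right side is

$$
\frac{8\Delta}{\gamma T}+0.12+57.75+16=\frac{8\Delta}{\gamma T}+73.87,
$$

where $\Delta$ does not depend on $m$ or $T$. Choosing first $T$ and then $m$ large violates the inequality. ∎
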